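# Distributed linear programming with logarithmically many broadcasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of agents running a saddle-point iteration on a linear program, and ask how much communication event-triggering can save. We show that the saving is exponential. Under a local, asynchronous rule, the network stays within $\delta$ of the trajectory it would follow if every agent communicated in every round, yet each agent broadcasts only $O(\log(TR/\delta))$ times in the first $T$ rounds. Here $R$ bounds the initial speed, and the constant depends on the constraint matrix alone. A fixed schedule with the same accuracy must use every round. The result rests on a structure theorem, valid also for the primal-dual hybrid gradient method and ADMM: every trajectory consists of boundedly many straight pieces and exponentially decaying transients, uniformly in the cost and right-hand side. A family of minimum-cost flow problems shows that the number of pieces can be exponential in the number of constraints.

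## 1. Introduction

Event-triggered coordination rests on the expectation that agents who communicate when their state calls for it will communicate much less than agents who follow a clock. Richert and Cortés [17] brought this idea to linear programming. They designed a discontinuous saddle-point dynamics with local triggers and proved that its persistently flowing executions converge. They did not quantify the saving, and in their simulation the number of broadcasts grows roughly linearly with time. We show that logarithmic growth is possible, uniformly in the cost and right-hand side. The reason lies in the switched structure of the problem. For a fixed constraint matrix, a saddle-point algorithm can be arbitrarily slow, but only by drifting along straight lines, and a straight line can be followed without communication.

*Literature review.* Event-triggered consensus and optimization are studied in, e.g., [4, 10, 13, 15]. The usual guarantees are convergence, a convergence rate, and the absence of Zeno behavior. Triggering on the failure of a linear prediction is an established idea [19]. We know of no earlier bound showing that it saves an exponential factor in a distributed algorithm for linear programming.

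Primal-dual methods converge linearly on solvable linear programs, but the rate depends on all the data and can be arbitrarily poor for a fixed matrix [1, 14]. Cole, Hertrich, Tao, and Végh [6] avoid this with a different, centralized algorithm that fixes variables. Its iteration count is cubic in the logarithm of the accuracy and polynomial in a circuit imbalance measure.

The closest work concerns the geometry of trajectories. Boley [3] identified constant-step regimes of ADMM. Liu and Lu [12] decomposed the primal-dual hybrid gradient method (PDHG), while its basis stays fixed, into a spiral and a drift determined by the basis. Extrapolation along trajectories is used in [8, 16], and Kohlberg [11] proved that piecewise linear nonexpansive maps have invariant half-lines. These results do not bound the total duration of the transients across changes of basis. For piecewise constant subgradient flows, which have no transients, monotonicity of the speed is known to bound the number of pieces; see, e.g., [18]. We extend that argument to iterations with transients.

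*Statement of contributions.* Our main result, Theorem 6.4, is an asynchronous event-triggered implementation of the Euler discretization of the dynamics in [17]. It reproduces all iterates to a prescribed accuracy with logarithmically many broadcasts. It requires neither feasibility nor nondegeneracy.

The proof has two parts. First, we show that the squared speed approaches one of finitely many levels at a uniform geometric rate until it passes that level. A trajectory that meets $N$ modes therefore has at most $N$ transients, however often it switches among them. Second, we prevent the prediction errors of one agent from repeatedly triggering the others.

We also give a centralized design that needs no condition number as input and uses
$$O\big(N\chi^2(n\ln T+\ln(R/\delta))\big)$$
broadcasts per agent. Here $n$ is the number of variables and $\chi$ is a condition number of the constraint matrix. Lower bounds show that neither the factor $N$ nor the factor $\chi^2\ln(R/\delta)$ can be removed, and that fixed schedules save nothing. These bounds concern reproducing a trajectory by extrapolation between broadcasts. They do not apply to arbitrary methods of solving the program.

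*Organization.* Section 2 defines the class of iterations and Section 3 states the problem. Section 4 proves the structure theorem. Sections 5 and 6 give the centralized and distributed designs. Section 7 proves the lower bounds and Section 8 concludes.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean and spectral norms, $[\cdot]_+$ for the componentwise positive part, and $\mathcal N_{\mathcal P}$ for the normal cone of a convex set $\mathcal P$. The matrix $I_S$ sets the coordinates outside $S$ to zero, and $\bar S$ is the complement of $S$. From here on, $O(\cdot)$ hides only absolute constants.

### 2.2. Polyhedral iterations

Fix an inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^d$, with norm $\|\cdot\|$. We call $\Phi(w)=w+v(w)$ a *polyhedral iteration* if the following hold.

**(P1)** For all $w,w'$, $\ \langle v(w')-v(w),\,w-w'\rangle\ge\frac34\|v(w)-v(w')\|^2$.

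**(P2)** There is an arrangement of $n$ hyperplanes such that $v(w)=q_\sigma-M_\sigma w$ on each of its closed full-dimensional cells $\sigma$.

The cells are called *modes*, and there are at most $2^n$ of them. Property (P1) says that $\Phi$ is $\frac23$-averaged. Examples on convex quadratic programs include PDHG, ADMM in Douglas–Rachford form, and the projected gradient method with step at most the inverse Lipschitz constant of the gradient [2, 9].

By (P1), $v$ is $\frac43$-Lipschitz and
$$\|\Phi(w)-\Phi(w')\|^2\le\|w-w'\|^2-\tfrac12\|v(w)-v(w')\|^2. \tag{2.1}$$
Hence, if $w^*_{k+1}=\Phi(w_k^*)$, $w_{k+1}=\Phi(w_k)+e_k$, and $w_0=w_0^*$, then
$$\|w_k-w_k^*\|\le\sum_{l<k}\|e_l\|. \tag{2.2}$$

We let $\chi\ge1$ be a number such that, with distances measured in $\|\cdot\|$,
$$\operatorname{dist}(y,\ker M_\sigma)\le\chi\|M_\sigma y\|\qquad\text{for all }y,\sigma, \tag{2.3}$$
and we set $K=14\chi^2$. These constants do not involve the offsets $q_\sigma$ or the positions of the hyperplanes.

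Section 6 uses one more property, which is automatic for the Euclidean norm.

**(P3)** For all $y$, $\frac12|y|\le\|y\|\le2|y|$. Moreover, $\|I_S(\Phi(w)-\Phi(w'))\|\le\|w-w'\|$ whenever $w-w'$ vanishes outside $S$.

## 3. Problem statement and network model

Let $A\in\mathbb R^{m\times n}$ be scaled so that $|A|\le1$, and consider
$$\min\ c^Tx+\tfrac\gamma2|x|^2\qquad\text{s.t.}\quad Ax=b,\quad x\ge0, \tag{3.1}$$
with $\gamma\in\{0,1\}$. The case $\gamma=0$ is a linear program in standard form, and $\gamma=1$ is the regularization used in [17]. The projected Euler discretization, with period $\frac12$, of the saddle-point dynamics of [17] is
$$x^+=\Big[x-\tfrac12\big(c+Qx+A^T(z+Ax-b)\big)\Big]_+,\qquad z^+=z+\tfrac12(Ax-b), \tag{3.2}$$
with $Q=\gamma I$. Its fixed points are the primal-dual solutions of (3.1). For $\gamma=0$ it is PDHG [5].

Put $w=(x,z)$, $d=n+m$, and $\|w\|^2=|x|^2+|z|^2+z^TAx$. The computation behind the next lemma follows [7, 9].

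**Lemma 3.1 (The saddle-point iteration is polyhedral).** *The map (3.2) satisfies (P1)–(P3), and $\chi$ can be chosen to depend only on $A$.*

*Proof.* Since $|A|\le1$, we have $\frac12|w|^2\le\|w\|^2\le\frac32|w|^2$. Allow for the moment any $Q\succeq0$, and let $W$ be the matrix of the inner product. Then (3.2) reads
$$-2Wv(w)\in\big(c+A^Tz^++\mathcal N_{\mathbb R^n_{\ge0}}(x^+),\ b-Ax^+\big)+(Qx,0).$$
The first term on the right is monotone in $w^+=w+v(w)$. Writing $\Delta$ for differences between two arguments, we get
$$-2\langle\Delta v,\Delta w+\Delta v\rangle\ge\Delta x^TQ(\Delta x+\Delta v_x)\ge-\tfrac14\Delta v_x^TQ\Delta v_x\ge-\tfrac12|Q|\,\|\Delta v\|^2.$$
Thus (P1) holds with constant $1-|Q|/4$ in place of $\frac34$. This proves (P1) for $Q=\gamma I$, and it proves nonexpansiveness whenever $|Q|\le2$.

Now fix the coordinates outside a set $S$ consisting of columns $X$ and rows $Z$. The update of the remaining coordinates has the form (3.2), with matrix $A_{ZX}$ and with $Q=\gamma I+A_{\bar ZX}^TA_{\bar ZX}$. The associated norm is the restriction of $\|\cdot\|$, and $|Q|\le2$. This proves (P3).

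Finally, the $n$ positive parts give (P2), with matrices $M_\sigma$ that do not involve $b$ or $c$. ∎

**Remark 3.2 (Size of $\chi$).** Let $s$ be the least positive singular value among the column submatrices of $A$. Identify a mode with its set $\sigma$ of unclipped coordinates. The equation $M_\sigma(\xi,\zeta)=r$ determines $\xi_{\bar\sigma}$ directly and reduces to
$$A_\sigma\xi_\sigma=r',\qquad\gamma\xi_\sigma+A_\sigma^T\zeta=r'',\qquad |r'|+|r''|=O(|r|).$$
Solving with pseudoinverses gives $\chi=O(s^{-1-\gamma})$. If $A$ is a totally unimodular matrix divided by $\sqrt{mn}$, then $1/s\le m\sqrt{mn}$, because the inverses of nonsingular submatrices of a totally unimodular matrix have entries in $\{0,\pm1\}$. So $\chi$ is polynomial for assignment and flow problems. •

As in [17], one agent controls each coordinate of $w$, and agents associated with a common constraint are neighbors. Agent $i$ can evaluate $v_i(w)$ from local data and the states of its neighbors, whose initial values it knows.

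In round $k$, agent $i$ chooses a velocity $\hat v_{k,i}$, and the state moves to
$$w_{k+1}=w_k+\hat v_k.$$
Every agent broadcasts its velocity in round $0$. An agent that is silent in a later round must keep its previous velocity. Each agent therefore knows the states of its neighbors exactly at all times. Sample-and-hold communication is a special case, since a jump in a held value amounts to two changes of velocity.

The *ideal trajectory* is $w_k^*=\Phi^k(w_0)$, and we write $e_k=\hat v_k-v(w_k)$. An execution is *$\delta$-accurate* if $\|w_k-w_k^*\|\le\delta$ throughout. We always assume $\|v(w_0)\|\le R$ and $0<\delta\le R$.

**Problem 3.3 (Accurate execution with few broadcasts).** *Design local triggers that yield a $\delta$-accurate execution for every $b$ and $c$, with as few broadcasts as possible in the first $T$ rounds.*

## 4. Trajectories under periodic communication

Throughout this section, $\Phi$ is any polyhedral iteration. We study the squared speed $E(w)=\|v(w)\|^2$, the counterpart of the function $V_2$ in [17].

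Applying (P1) inside a mode gives
$$\langle M_\sigma y,y\rangle\ge\tfrac34\|M_\sigma y\|^2\qquad\text{for all }y. \tag{4.1}$$
Replacing $y$ by $y+tu$, with $u\in\ker M_\sigma$ and $t\in\mathbb R$ arbitrary, shows that the range of $M_\sigma$ is orthogonal to its kernel. So the projection of $v(w)$ onto $\ker M_\sigma$ is the same vector $u_\sigma$ for all $w\in\sigma$. We call $E_\sigma=\|u_\sigma\|^2$ the *level* of the mode. By (2.3),
$$0\le E(w)-E_\sigma\le\chi^2\|M_\sigma v(w)\|^2\qquad\text{for }w\in\sigma. \tag{4.2}$$

The next result holds even when a step crosses several modes.

**Proposition 4.1 (Geometric approach to a level).** *Let $w\in\mathbb R^d$ and $D=E(w)-E(\Phi(w))$. Then*

*(i) $\|v(\Phi(w))-v(w)\|^2\le2D$;*

*(ii) some mode $\sigma$ meeting the segment $[w,\Phi(w)]$ satisfies $0\le E(w)-E_\sigma\le KD$.*

*Proof.* Put $u=v(w)$. For $t\in[0,1]$, define
$$h(t)=u-v(w+tu),\qquad a(t)=\langle h(t),u\rangle.$$
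For all but finitely many $t$, we have $h'(t)=M_\sigma u$ for a mode $\sigma$ containing $w+tu$. By (4.1), $a$ is nondecreasing and
$$a(t)\ge\tfrac34\int_0^t\|h'\|^2\ge\tfrac34\|h(t)\|^2.$$
Consequently,
$$E(w)-E(w+tu)=2a(t)-\|h(t)\|^2\in\big[\tfrac23a(t),\,2a(t)\big].$$
Taking $t=1$ gives $a(1)\le\frac32D$. Therefore, for all $t\in[0,1]$,
$$\int_0^1\|h'\|^2\le2D,\qquad\|h(t)\|^2\le2D,\qquad0\le E(w)-E(w+tu)\le3D.$$
The middle inequality gives (i).

By the first inequality, there are $t$ and a mode $\sigma\ni w+tu$ with $\|M_\sigma u\|^2\le2D$. Since $\|M_\sigma\|\le\frac43$,
$$\|M_\sigma v(w+tu)\|\le\|M_\sigma u\|+\tfrac43\|h(t)\|\le\tfrac73\sqrt{2D}.$$
Now (4.2) gives $0\le E(w+tu)-E_\sigma\le11\chi^2D$. Adding the third inequality proves (ii). ∎

**Theorem 4.2 (Straight pieces and transients).** *Let $T\le\infty$, and suppose that the segments $[w_k^*,w_{k+1}^*]$, $k<T$, meet $N$ modes in total. Then the rounds $0\le k<T$ split into at most $N$ intervals, called phases, with the following properties. If a phase starts at $k_0$ and contains $k$ and $k+1$, then*
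$$\|v(w_{k+1}^*)-v(w_k^*)\|\le\sqrt2\,R\,e^{-(k-k_0)/(2K)}. \tag{4.3}$$
*Moreover, there are vectors $p,u$ such that, throughout the phase,*
$$\|w_k^*-p-ku\|\le13K^2R\,e^{-(k-k_0)/(2K)}.$$

*Proof.* The sequence $E_k=E(w_k^*)$ is nonincreasing. Among the levels of the $N$ modes, let $\lambda_k$ be the largest one not exceeding $E_k$. By Proposition 4.1(ii), it exists and
$$E_k-\lambda_k\le K(E_k-E_{k+1}). \tag{4.4}$$
The sequence $\lambda_k$ is nonincreasing and takes at most $N$ values. Define the phases as the intervals on which it is constant.

In a phase with value $\lambda$, (4.4) gives $E_k-\lambda\le R^2(1-1/K)^{k-k_0}$. If $k+1$ is in the same phase, then $E_k-E_{k+1}\le E_k-\lambda$. Proposition 4.1(i) now gives (4.3).

For the last claim, set
$$r_k=\sum_l(l-k+1)\big(v(w^*_{l+1})-v(w_l^*)\big),$$
where the sum runs over $l\ge k$ with $l+1$ in the phase. The sequence $w_k^*-r_k$ has zero second differences on the phase, so it is affine there. With $\theta=e^{-1/(2K)}$, (4.3) gives $\|r_k\|\le\sqrt2R\,\theta^{k-k_0}(1-\theta)^{-2}$. Finally, $(1-\theta)^{-1}\le3K$. ∎

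For (3.2), the bound $N\le2^n$ and the decay rate are independent of $b$ and $c$. The lengths of the phases are not, and they can be arbitrarily large.

## 5. Algorithm design with centralized event-triggered communication

Theorem 4.2 suggests communicating only during transients. However, extrapolation perturbs the trajectory and can raise $E$, so the network might pass the same level repeatedly. Our first design ends a silence only when the next exact step will remove more from $E$ than the silence has added.

**Algorithm 5.1 (Centralized triggers).** Given $T\ge3$, let $\eta=\delta T^{-6n-4}$. In a broadcast round $k$, including round $0$, set $\hat v_k=v(w_k)$. For $k\ge1$, let $p<k$ be the last broadcast round, and define
$$g_l=\|v(w_p+(l-p)\hat v_p)-\hat v_p\|,\qquad G_k=\max\{\eta,g_p,\dots,g_k\}.$$
Round $k$ is a broadcast round if either of the following holds:

- **(C1)** $k=p+1$ and $E(w_p)-E(w_k)>\eta^2/2$;
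- **(C2)** $g_{k+1}>TG_k$.

**Theorem 5.2 (Accuracy and cost of the centralized design).** *For every polyhedral iteration, Algorithm 5.1 is $\delta$-accurate over $T$ rounds. If the polygon through $w_0,\dots,w_T$ meets $N$ modes, then the number of broadcast rounds is at most*
$$N\big(K\ln(2R^2/\eta^2)+3\big)=O\big(N\chi^2(n\ln T+\ln(R/\delta))\big).$$

*Proof.* We first prove accuracy. Let $k$ be silent, so that $\|e_k\|=g_k$. Since (C1) failed in round $p+1$, Proposition 4.1(i) gives $g_{p+1}\le\eta$. Together with the failure of (C2), this gives $g_{l+1}\le TG_l$ for $p\le l\le k$.

Along a line, $v$ has at most $n$ breakpoints. So the increments $v(w_{l+1})-v(w_l)$, $p\le l<k$, form at most $2n+1$ runs of equal vectors. In a run starting at $l$, the increment has norm at most $(T+1)G_l$. Over that run, $G$ grows by a factor of at most $1+T(T+1)\le T^3$. Hence $g_k\le\eta T^{6n+3}=\delta/T$, and (2.2) gives accuracy.

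The count is trivial if $T<7\chi$, so assume $T\ge7\chi$. Call a broadcast round *regular* if it is round $0$ or satisfies (C1), and *late* otherwise. For regular $p$, let $\lambda_p$ be the largest level of the $N$ modes not exceeding $E(w_p)$. The step from $w_p$ is exact, so (4.4) holds for it.

Suppose that the next broadcast after a regular round $p$ is a late round $k$, and put $G=G_k$. Since (C1) failed at $p+1$,
$$E(w_p)\le\lambda_p+7\chi^2\eta^2.$$
Since $w_k-w_p$ is a positive multiple of $v(w_p)$, (P1) gives $\langle v(w_k)-v(w_p),v(w_p)\rangle\le0$. Thus
$$E(w_k)\le E(w_p)+G^2\le\lambda_p+8\chi^2G^2.$$
The point $w_{k+1}=\Phi(w_k)$ lies within $G$ of $w_k+\hat v_p$. By (C2),
$$\|v(w_{k+1})-v(w_k)\|\ge g_{k+1}-g_k-\tfrac43G>(T-\tfrac73)G\ge4\chi G.$$
Proposition 4.1(i) gives $E(w_k)-E(w_{k+1})>8\chi^2G^2$. Hence round $k+1$, if it occurs, is regular and satisfies $E(w_{k+1})<\lambda_p$.

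It follows that $E$ decreases along the regular rounds. Those with a given value $\lambda$ form a block of consecutive rounds, followed by at most one late round. If a block starts at $p_0$ and contains $p$ and $p+1$, then
$$\eta^2/2<E(w_p)-\lambda\le R^2e^{-(p-p_0)/K}.$$
So each block has at most $K\ln(2R^2/\eta^2)+2$ rounds, and there are at most $N$ blocks. ∎

**Remark 5.3 (Skipping iterations on one machine).** Inside a run we have $g_{k+1}\le2g_k+g_{k-1}\le TG_k$, so (C2) can hold only where a run starts. For (3.2), a ratio test locates these rounds, and each silence takes $O(n)$ evaluations of $v$. There are at most $N$ silences. The bound of Theorem 5.2 therefore also bounds, up to a constant, the number of matrix-vector products needed to compute $w_T^*$ to within $\delta$. •

## 6. Algorithm design with distributed event-triggered communication

We now let each agent decide alone. The new difficulty is that an error tolerated by one agent can push a neighbor over its threshold, and the reply can do the same in return. We stop this by letting each agent raise its threshold whenever it is triggered.

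Fix a horizon $T$ and an integer $\bar N\ge1$, and set
$$\Lambda=100\,dT^3,\qquad\Gamma=\Lambda^{d+3},\qquad\eta=\delta\Lambda^{-1}\Gamma^{-2\bar N},$$
$$\varepsilon_j=\eta\,\Gamma^{\min\{j,2\bar N\}},\qquad B=1+\lceil K\ln(2R^2/\eta^2)\rceil.$$

**Algorithm 6.1 (Distributed triggers).** A *session* of agent $i$ consists of $B$ consecutive rounds. In each of them, the agent sets $\hat v_{k,i}$ to the multiple of $\eta$ nearest to $v_i(w_k)$ and broadcasts it. Every agent starts a session in round $0$. After its $j$th session, agent $i$ is silent until the first round $k$ in which
$$|v_i(w_k)-\hat v_{k-1,i}|>\varepsilon_j.$$
It starts its next session in that round.

No message is relayed, and no global quantity is evaluated during the execution. For the analysis, call a round $k\ge1$ *calm* if $\|v(w_k^*)-v(w_{k-1}^*)\|\le\eta$. This is a property of the ideal trajectory.

**Proposition 6.2 (Sessions during calm rounds).** *Assume (P1) and (P3). Suppose that the rounds $k_1,\dots,k_2<T$ are calm, and that no agent starts more than $J$ sessions before round $k_1$, where $1\le J<2\bar N$. Then no agent starts more than $J+1$ sessions up to and including round $k_2$.*

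*Proof.* Put $\Delta_k=w_k-w_k^*$. By (P3), every vector $y$ satisfies
$$|y_i|\le2\|y\|,\qquad\|I_Sy\|\le4\|y\|,\qquad\|y\|\le2\sqrt d\max_i|y_i|.$$
Before round $k_1$ we have $|e_{k,i}|\le\varepsilon_J$. So (2.2) gives $\|\Delta_k\|\le\Lambda\varepsilon_J$ for $k\le k_1$.

Suppose that $k_*\le k_2$ is the first round in which some agent starts session $J+2$. Call an agent *settled* in round $k$ if its session $J+1$ ended before $k$. Before round $k_*$, settled agents keep their velocities, and all other agents satisfy $|e_{k,i}|\le\varepsilon_J$. The set of settled agents only grows. Hence $[k_1,k_*)$ splits into at most $d+1$ intervals on which this set is constant.

Take one such interval $[a,a')$, and let $S$ be its set of unsettled agents. Suppose that $\|\Delta_k\|\le M$ for $k\le a$, where $M\ge\varepsilon_J\ge\eta$. We claim that $\|\Delta_k\|\le\Lambda M$ for $k\le a'$.

Let $i$ be settled, with last broadcast in round $p\in[k_1,a)$. Rounding, the Lipschitz bound on $v$, and calmness give
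$$|\hat v_{p,i}-v_i(w_k^*)|\le\eta+\tfrac83M+2T\eta\le6TM,\qquad p\le k\le k_2. \tag{6.1}$$
Therefore $|\Delta_{k,i}|\le2M+6T^2M$ for $a\le k\le a'$, and so
$$\|I_{\bar S}\Delta_k\|\le16\sqrt d\,T^2M.$$

For the unsettled agents, compare both $w_k$ and $w_k^*$ with the point $w_k^*+I_{\bar S}\Delta_k$. By (P3) and (2.1), for $a\le k<a'$,
$$\|I_S\Delta_{k+1}\|\le\|I_S\Delta_k\|+4\|I_{\bar S}\Delta_k\|+\|I_Se_k\|\le\|I_S\Delta_k\|+66\sqrt d\,T^2M.$$
Summing from $\|I_S\Delta_a\|\le4M$ and adding the settled coordinates gives $\|\Delta_k\|\le86\sqrt d\,T^3M\le\Lambda M$. This proves the claim.

Applying the claim to each interval, we obtain $\|\Delta_k\|\le M_*:=\Lambda^{d+2}\varepsilon_J$ for all $k\le k_*$. Let $i$ be an agent that starts session $J+2$ in round $k_*$, and let $p\ge k_1$ be its previous broadcast round. Estimate (6.1), with $M_*$ in place of $M$, gives
$$|v_i(w_{k_*})-\hat v_{p,i}|\le\tfrac83M_*+6TM_*\le\Lambda M_*=\varepsilon_{J+1}.$$
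So this agent is not triggered in round $k_*$, a contradiction. ∎

**Theorem 6.3 (Accuracy and cost of the distributed design).** *Under (P1)–(P3), Algorithm 6.1 satisfies $\sum_{k<T}\|e_k\|\le\delta$, and hence is $\delta$-accurate over $T$ rounds. If the ideal trajectory meets $N\le\bar N$ modes, in the sense of Theorem 4.2, then each agent broadcasts at most*
$$2NB=O\Big(N\chi^2\big(\bar Nd\ln(2dT)+\ln(R/\delta)\big)\Big)$$
*times.*

*Proof.* Every coordinate of $e_k$ has absolute value at most $\varepsilon_{2\bar N}=\delta/\Lambda$. This gives the first claim.

By (4.3) and the choice of $B$, all rounds of a phase after its first $B$ are calm. During the first $B$ rounds of a phase, each agent starts at most one session. During the remaining rounds, Proposition 6.2 shows that the largest session count in the network rises by at most one. By induction, this count is at most $2j$ after $j$ phases. The proposition applies at each step because $2j-1<2\bar N$. There are at most $N$ phases. ∎

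We can now solve Problem 3.3 without fixing a horizon.

**Theorem 6.4 (Logarithmically many broadcasts suffice).** *Given $A$ and $0<\delta\le R$, there is a local, asynchronous event-triggered implementation of (3.2) with the following properties, for every $b$, $c$, and $w_0$ such that $\|v(w_0)\|\le R$.*

*(i) $\|w_k-w_k^*\|\le\delta$ for all $k\ge0$.*

*(ii) For every $T\ge1$, each agent broadcasts at most $C(A)\ln(2TR/\delta)$ times in the first $T$ rounds. Each of these messages has at most $C(A)\ln(2TR/\delta)$ bits. One can take $C(A)=O(4^n\chi^2d\ln d)$.*

*(iii) If (3.1) has a solution, then $w_k$ converges to a primal-dual solution.*

*Proof.* Run Algorithm 6.1 afresh in consecutive epochs $r=0,1,\dots$. In epoch $r$, use $\bar N=2^n$, speed bound $3R$, accuracy $\delta_r=\delta2^{-r-1}$, and horizon
$$T_r=\lceil2R/\delta\rceil^{2^r}.$$
The first claim of Theorem 6.3 does not use the speed bound. It gives $\sum_k\|e_k\|\le\delta$, and (i) follows from (2.2). In particular $\|v(w_k)\|\le R+\frac43\delta\le3R$, so the speed bound is valid in every epoch.

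Since $\ln(3R/\delta_r)=O(\ln T_r)$, epoch $r$ costs $O(4^n\chi^2d\ln(dT_r))$ broadcasts per agent. Each message encodes an integer of size $O(R/\eta)$, which takes $O(2^nd\ln(dT_r))$ bits. If an epoch $r\ge1$ begins before round $T$, then $T_r=T_{r-1}^2\le T^2$. The numbers $\ln T_r$ form a geometric sequence, so summing over epochs proves (ii).

If $\Phi$ has a fixed point, then every exact trajectory converges to one, by the Krasnosel'skiĭ–Mann theorem [2]. From round $k$ on, the execution stays within $\sum_{l\ge k}\|e_l\|$ of the exact trajectory from $w_k$. This tail tends to zero. So the execution is a Cauchy sequence, and its limit is a fixed point. ∎

**Remark 6.5 (Cost of reaching a small residual).** Suppose that a solution lies within distance $\rho$ of $w_0$. Summing (2.1) gives $\|v(w_T^*)\|^2\le2\rho^2/T$. For $\epsilon\le\rho/2$, take $R=2\rho$ and $\delta=\epsilon/4$. The network then reaches $\|v(w_k)\|\le\epsilon$ after $O(C(A)\ln(\rho/\epsilon))$ broadcasts per agent, uniformly in $b$ and $c$. The periodic implementation can need order $\rho/\epsilon$, as the example in Proposition 7.1 shows. The saving is in communication, not in elapsed rounds. •

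## 7. Lower bounds

The results of this section hold however the velocities are chosen, even with full knowledge of the data. They use only the fact that a coordinate has zero second difference in a round in which its agent is silent.

**Proposition 7.1 (Fixed schedules use every round).** *Let $m=n=1$, $A=b=1$, $w_0=0$, $R=\frac12$, and $\delta<\frac1{32}$. For every $p\ge1$ there is a cost $c$, with $\|v(w_0)\|=R$, for which every $\delta$-accurate execution has a broadcast in round $p$.*

*Proof.* Take $c=(p+1)/2$. As long as $x^*$ has remained at zero, we have $z_k^*=-k/2$ and $x_{k+1}^*=[(k+1-p)/4]_+$. So $v(w_0)=(0,-\frac12)$ and
$$x_{p+1}^*-2x_p^*+x_{p-1}^*=\tfrac14.$$
Silence in round $p$ would bound this second difference by $8\delta<\frac14$. ∎

**Proposition 7.2 (Dependence on conditioning and accuracy).** *Let $\gamma=0$, $m=n=1$, and $A=a\in(0,1]$, so that $\chi$ can be taken of order $1/a$. There are data for which every $\delta$-accurate execution has a broadcast in each round $k\le6a^{-2}\ln\big(aR/(8\delta)\big)$.*

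*Proof.* In the unclipped mode, $M(x,z)=\frac a2(ax+z,-x)$. Direct computation gives
$$\|My\|=\tfrac a2\|y\|,\qquad\|y-My\|^2=(1-a^2/4)\|y\|^2.$$
Take $c=0$, and start at distance $2R/a$ from the solution $(b/a,0)$. For large $b$, the ideal trajectory stays in this mode. Its second difference in round $k\ge1$ has norm
$$\tfrac{aR}2(1-a^2/4)^{(k-1)/2}\ge\tfrac{aR}2e^{-a^2(k-1)/6}.$$
In the stated range this exceeds $4\delta$, so both agents cannot be silent. ∎

The last result shows that the factor $N$ in Theorem 5.2 cannot be replaced by a polynomial in the dimension. It is an analogue, for saddle-point iterations, of Zadeh's bad networks for the simplex method [20].

**Theorem 7.3 (Exponentially many broadcasts for network flows).** *Let $\gamma=0$. For every $j\ge1$ there are a solvable minimum-cost flow problem with $m=2j+1$ and $n=O(j^2)$, an initial state, and a horizon $T$ with the following properties. The quantities $\chi$, $\ln R$, and $\ln T$ are bounded by a polynomial in $j$. In every $1$-accurate execution over $T$ rounds, some agent broadcasts at least $2^j$ times.*

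*Proof. Step 1: an auxiliary flow.* For a vector $g$ and a polyhedron $\mathcal P\ni0$ given by $n$ inequalities, consider
$$\dot y\in g-\mathcal N_{\mathcal P}(y),\qquad y(0)=0. \tag{7.1}$$
Solutions are unique by monotonicity. To construct one, let $u$ be the least-norm element of $g-\mathcal N_{\mathcal P}(y)$. It is the projection of $g$ onto the tangent cone, so $|u|\le|g|$ and $(g-u)^Tu=0$. Hence $y+tu$ solves the inclusion for as long as it stays in $\mathcal P$. At the last such point $u$ is no longer tangent, so the new least-norm element is strictly shorter. Since this element depends only on the active set, the solution has at most $2^n$ linear pieces.

*Step 2: doubling.* We construct $\mathcal P_j\subset\mathbb R^{2j+1}$, a vector $g_j$, and a time $t_j$. The polyhedron is defined by bounds on differences of coordinates. During $[0,t_j]$, the coordinate $y_1$ makes $2^j$ descents separated by ascents, all of height at least $1$.

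Start with $\mathcal P_0=\mathbb R$, $g_0=-1$, and $t_0=1$. Given stage $j$, put
$$\ell=2j+1,\qquad G=|g_j|\ge1,\qquad V=(3\ell+2)G,\qquad H=(V+G)t_j.$$
Add two coordinates $p,q$, let $g_{j+1}=(g_j,\,V,\,-V-2G)$, and impose
$$y\in\mathcal P_j,\qquad p-y_i\le H\ \text{ for all }i,\qquad p-q\le H'.$$
We first describe the solution without the last constraint, and then choose $H'$.

During $[0,t_j]$, the choice of $H$ allows $p=Vt$ while $y$ follows the solution of stage $j$. Afterwards $p$ pushes $y$ into a translate of its initial position, as we now show.

Consider the rigid motion $(\bar y,\bar p)$ with $\bar y=(\bar p-H)\mathbf1$, with initial coordinate sum zero, and with common velocity
$$\bar u=\frac{V+\mathbf1^Tg_j}{\ell+1}\ge2G.$$
It solves the inclusion, with multiplier $\bar u-(g_j)_i\ge G$ on the constraint $p-y_i\le H$.

Let $\xi=y-(p-H)\mathbf1\ge0$ and $\Delta=(y,p)-(\bar y,\bar p)$. All constraint normals are orthogonal to $\mathbf1$, so the two motions have the same coordinate sum. Thus $\Delta$ is the projection of $(\xi,0)$ onto $\mathbf1^\perp$. The normal cone inequality gives
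$$\frac{d}{dt}\,\frac12|\Delta|^2\le-G\sum_i\xi_i\le-G|\Delta|.$$
So $\Delta=0$ from time $\tau=\sqrt\ell\,H/G\ge t_j$ onward. During $[\tau,\tau+1]$, the coordinate $y_1$ rises by at least $2$.

Since $\dot p\ge-(V+G)$, the difference $p-q$ is increasing. Let $H'$ be its value at time $\tau+1$. From that time on, let $p$ and $q$ move together at velocity $-G$, with multiplier $V+G$ on their constraint, and let $y$ follow a translate of the solution of stage $j$. The speed of $y$ is at most $G$, so all constraints hold. By uniqueness, this is the solution.

The descents of stage $j$ therefore occur twice by time $t_{j+1}=\tau+1+t_j$. The recursion uses $O(j^2)$ inequalities and gives $|g_j|,t_j\le2^{O(j\ln(j+1))}$.

*Step 3: transfer to the iteration.* Put $G=|g_j|$ and add the bounds $|y_i|\le Gt_j+1$, which are inactive during $[0,t_j]$. Write the resulting polyhedron as $\{y:\bar c+A^Ty\ge0\}$. Here $\bar c\ge0$, and $A$ is a node-arc incidence matrix with one row deleted, divided by $\sqrt{mn}$. Take $b=-g_j$ and $c=L\bar c$, with $L$ chosen below. The program is feasible because $A$ contains multiples of all the signed unit vectors, and it is bounded because $c\ge0$. By Remark 3.2, $1/s$ and $\chi$ are polynomial in $j$.

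On each linear piece of (7.1), we have $\dot y=Ax-b$ for a constant $x\ge0$ complementary to $\bar c+A^Ty$. Choosing $x$ with linearly independent support columns gives $|x|\le2G/s$. Using right derivatives, define
$$\tilde w_k=\big(x(t),\,Ly(t)-\dot y(t)\big),\qquad t=\frac k{2L}.$$
Substitution in (3.2) gives $\Phi(\tilde w_k)=\tilde w_k+(0,\dot y(t)/2)$. So $\tilde w_{k+1}=\Phi(\tilde w_k)$ except in at most $2^n$ rounds, in each of which the error is $O(G/s)$.

Start from $w_0=\tilde w_0$, with $R=G$ and $T=\lceil2Lt_j\rceil$. By (2.2), the first dual coordinate of any $1$-accurate execution differs from $Ly_1(k/(2L))$ by $O(2^nG/s)$. Let $L$ be a sufficiently large constant multiple of $2^nG/s$. This coordinate then makes $2^j$ descents separated by ascents. Each descent requires a new broadcast. ∎

## 8. Conclusions and future work

The communication needed to reproduce a saddle-point iteration for linear programming is governed by the number of modes it visits and by the conditioning of the constraint matrix. The horizon and the accuracy enter only logarithmically, whereas a fixed schedule needs every round. The upper bounds extend to all polyhedral iterations, with (P3) required for the asynchronous design.

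Several questions remain. With $\bar N=N$, the asynchronous bound is quadratic in the number of modes, while the centralized bound is linear. We do not know whether this gap is necessary. Our thresholds require high numerical precision, and we have not treated delays, packet loss, or persistent channel noise. Finally, we reproduce the periodic discretization of the dynamics in [17], and we have not obtained a comparable bound for the continuous-time trajectory itself.
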